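# Prescribing Second-Order Tangent Sets as Functions of the Direction

Claude

*Autonomous unpublished manuscript*

At a point of a set in $\mathbb R^n$, the second-order contingent set and the asymptotic second-order tangent cone are multifunctions of the direction. For an arbitrary finite Borel measure on the unit directions, we characterize the pairs of multifunctions that arise in this way almost everywhere. Apart from measurability and the elementary relations in each single direction, there is exactly one condition, and it links neighboring directions. For pairs that are continuous along the pieces of a finite partition into $C^1$ manifolds, including semialgebraic pairs, we obtain a characterization with no exceptional directions. We also determine which $F_\sigma$ sets of unit directions are domains of second-order contingent sets.

## 1. Introduction

When a feasible set $S$ has no special structure, its curvature enters optimality conditions through two sets attached to a point $x_0$ and a direction $v$. They are the second-order contingent set $T^2(S,x_0,v)$ and Penot's asymptotic second-order tangent cone $T''(S,x_0,v)$ [13]. Jiménez and Novo [7] used this pair in differentiable vector optimization. Khanh and Tuan [8] combined it with approximations to study the nonsmooth problem

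$$\text{(P)}\qquad \min f(x)\quad\text{subject to}\quad x\in S=g^{-1}(-K),$$

where $f$ and $g$ take values in normed spaces ordered by closed convex cones $C$ and $K$. Their sufficient condition runs over all critical directions, so it depends on $T^2$ and $T''$ as multifunctions of $v$. Its proof rests on one relation between the two sets: they cannot both be trivial in a tangent direction [8, Lemma 2.8].

We ask what other relations there are. *Which pairs of multifunctions of $v$ are the second-order tangent sets of some $S\subseteq\mathbb R^n$ at one point?* Our answers are the following.

- Modulo the null sets of any finite Borel measure on the unit directions, we give a necessary and sufficient condition (Theorems 3.1 and 3.2). Roughly, each tangent set must contain, at each of its points, a reflected blow-up of the measure. The contingent cone can be prescribed at the same time.
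- In particular, for every $S$ and every $C^1$ manifold of unit directions, both sets are almost everywhere invariant under the tangent spaces of the manifold (Corollary 3.3). Yet $T^2$ can be an arbitrary Borel field of lines parallel to $v$, almost everywhere for a measure of full dimension (Example 3.4).
- For data that are continuous on finitely many $C^1$ strata, we decide realizability in all directions. A second obstruction appears here, of Baire category type (Theorem 4.1).
- We characterize the $F_\sigma$ sets that occur as the set of unit directions in which $T^2$ is nonempty (Theorem 4.4).

The relations we know from the optimization literature concern one direction at a time; see [1, 7, 13, 15], and [17] for analytic sets. The closest is the invariance of $T^2$ under the directional regular tangent cone, due to Gfrerer, Ye and Zhou [6]; see also [12]. That cone reduces to $\{0\}$ when $S$ is a convergent sequence, whereas the invariance proved here requires nothing of $S$.

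We pass to polar coordinates, where Penot's projective tangent set [13] becomes an ordinary contingent cone. Our necessary condition is then akin to the classical theorems on contingents [16, Chapter IX] and to Preiss's translation principle for tangent measures [14]. For $T^2$ and surface measure on the sphere, it is essentially the measure form of Dolzhenko's theorem on angular cluster sets [4]. Lemma 2.6 is a covering estimate of the kind used for porosity of measures in [11]. The converse, Theorem 3.2, is similar in spirit to the prescription of blow-ups of Lipschitz functions in [9]. Theorem 4.4 extends to $F_\sigma$ sets the criterion for countable sets of Erdős and Piranian [5], which Crane and Short [2] reformulated for conical limit sets in all dimensions. As far as we know, the three characterizations are new.

Throughout, $X=\mathbb R^n$ is Euclidean, $n\ge2$, $\Sigma$ is its unit sphere, and $x_0=0\in S$. We identify $X$ with $X\times\{0\}\subset X\times\mathbb R$ and put $\Omega=\Sigma\times(0,\infty)$. The ball $B(x,r)$ is closed, and $d(x,\emptyset)=\infty$. The recession cone $W_\infty$ consists of the limits of $a_kw_k$ with $w_k\in W$ and $a_k\to0^+$. Manifolds are embedded, $T_vM$ is the tangent space of $M$ at $v$, and $\mathcal H^k$ is Hausdorff measure. Measures are extended to arbitrary sets as outer measures.

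Section 2 collects the definitions and three lemmas. Section 3 treats almost every direction. Section 4 treats every direction and ends with a consequence for (P).

## 2. Preliminaries

The contingent cone $T(A,z)$ of a subset $A$ of a Euclidean space consists of the limits of $(p_k-z)/r_k$ with $p_k\in A$ and $r_k\to0^+$. It is closed, it does not change when $A$ is replaced by $\operatorname{cl}A$, and by compactness

$$d(h,T(A,z))=\liminf_{r\to0^+}d(z+rh,A)/r. \tag{1}$$

**Definition 2.1** (see [7, 8, 13]). *Consider sequences $t_k,r_k\to0^+$ and $w_k\to w$ such that*

$$t_k\bigl(v+\tfrac12r_kw_k\bigr)\in S. \tag{2}$$

*We write $w\in T^2(S,0,v)$ if such sequences exist with $t_k/r_k\to1$ (equivalently, with $r_k=t_k$). We write $w\in T''(S,0,v)$ if they exist with $t_k/r_k\to0$.*

Both sets equal $T(S,0)$ for $v=0$, and both are empty for $v\notin T(S,0)$. Replacing $v$ by $\lambda v$, $\lambda>0$, multiplies them by $\lambda^2$. So it suffices to consider directions in $F_S=T(S,0)\cap\Sigma$. Put

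$$\Phi_S(v)=T^2(S,0,v)\cap v^\perp,\qquad \Psi_S(v)=T''(S,0,v)\cap v^\perp.$$

For $x\neq0$ let $\hat x=(x/\|x\|,\|x\|/2)\in\Omega$, and let $\hat S=\{\hat x\mid x\in S\setminus\{0\}\}$. Then $F_S=\Sigma\cap\operatorname{cl}\hat S$. We write $\Gamma_S(v)=T(\hat S,v)$. This cone lies in $v^\perp\times\mathbb R_+$.

**Lemma 2.2.** *For $v\in F_S$,*

$$T^2(S,0,v)=\{u\mid (u,1)\in\Gamma_S(v)\}+\mathbb Rv,\qquad T''(S,0,v)=\{u\mid (u,0)\in\Gamma_S(v)\}+\mathbb Rv.$$

*Proof.* Let $a\in\{0,1\}$. If $x_k$ are points as in (2) with $t_k/r_k\to a$, then

$$\hat x_k=v+\tfrac12r_k\bigl((u,a)+o(1)\bigr),$$

where $u$ is the projection of $w$ onto $v^\perp$. Hence $(u,a)\in\Gamma_S(v)$.

Conversely, let $x_k\in S$ and $\hat x_k=v+\frac12r_k(u_k,a_k)$, with $r_k\to0^+$ and $(u_k,a_k)\to(u,a)$. Given $\lambda\in\mathbb R$, put $t_k=r_ka_k/(1+\frac12\lambda r_k)$. Then $t_k/r_k\to a$ and $x_k=t_k\bigl(v+\frac12r_k(u+\lambda v+o(1))\bigr)$. □

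**Definition 2.3.** *Let $F\subseteq\Sigma$ be nonempty and closed. A field on $F$ is a pair of multifunctions $(\Phi,\Psi)$ with $\Phi(v),\Psi(v)\subseteq v^\perp$ for $v\in F$. It is admissible at $v$ if*

(A1) *$\Phi(v)$ is closed, and $\Psi(v)$ is a closed cone containing $\Phi(v)_\infty$ and $T(F,v)$;*

(A2) *$\Phi(v)\ne\emptyset$ or $\Psi(v)\neq\{0\}$.*

*A set $S$ realizes the field at $v$ if $F_S=F$, $\Phi_S(v)=\Phi(v)$ and $\Psi_S(v)=\Psi(v)$.*

We encode a field by

$$\Gamma(v)=\{(aw,a)\mid a>0,\ w\in\Phi(v)\}\cup(\Psi(v)\times\{0\}).$$

Admissibility at $v$ means that $\Gamma(v)$ is a closed cone, different from $\{0\}$, that contains $T(F,v)$. The field is called *measurable*, or *continuous*, if $v\mapsto d(h,\Gamma(v))$ has that property for every $h$. These functions are 1-Lipschitz in $h$, so their continuity in $v$ is uniform for bounded $h$. If $\Phi$ and $\Psi$ are measurable multifunctions in the usual sense, the field is measurable.

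**Remark 2.4.** By Lemma 2.2, $\Gamma_S$ encodes $(\Phi_S,\Psi_S)$. This field is Borel measurable by (1). It is admissible everywhere, because $F_S\subseteq\operatorname{cl}\hat S\setminus\hat S$. Property (A2) is the relation from [7, 13] used in [8].

**Definition 2.5.** *Let $\mu$ be a finite Borel measure on $\Sigma$ and $v\in\operatorname{supp}\mu$. A closed set $W\subseteq X$ carries $\mu$ at $v$ if*

$$\liminf_{r\to0^+}\frac{\mu(v+rL)}{\mu(B(v,\varepsilon r))}=0$$

*for every compact $L\subseteq X\setminus W$ and every $\varepsilon>0$.*

Positive multiples and closed supersets of such a set also carry $\mu$ at $v$. Our condition on a field is

(R) *$w-\Phi(v)$ carries $\mu$ at $v$ for every $w\in\Phi(v)$, and $w-\Psi(v)$ carries $\mu$ at $v$ for every $w\in\Psi(v)$.*

Equivalently, $\{u\in X\mid h-u\in\Gamma(v)\}$ carries $\mu$ at $v$ for every $h\in\Gamma(v)$.

We use Vitali's theorem in the following form [10, Theorem 2.8]. Let $\mu$ be a finite Borel measure on $X$, and let every point of an arbitrary set $E$ be the center of arbitrarily small members of a family of closed balls. Then a countable disjoint subfamily covers $\mu$-almost all of $E$.

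The next lemma assumes no doubling property.

**Lemma 2.6.** *Let $\mu$ be a finite Borel measure on $X$, let $N\subseteq X$ be closed, and put*

$$H_\varepsilon(v,r)=\{z\in B(v,r/\varepsilon)\mid d(z,N)\ge\varepsilon r\}.$$

*For $\mu$-almost every $v\in N$ and every $\varepsilon\in(0,1)$,*

$$\lim_{r\to0^+}\frac{\mu(H_\varepsilon(v,r))}{\mu(B(v,\varepsilon r))}=0.$$

*Proof.* The quotient increases as $\varepsilon$ decreases, so we may fix $\varepsilon$. Fix also $c>0$, and let $E$ be the set of $v\in N\cap\operatorname{supp}\mu$ at which the upper limit exceeds $c$.

Given $\rho>0$, Vitali's theorem provides disjoint balls $B(v_i,\varepsilon r_i)$ covering almost all of $E$, with $v_i\in E$, $r_i<\rho$ and quotient greater than $c$. Suppose that $z\in H_\varepsilon(v_i,r_i)$, and let $\delta=d(z,N)$. Then $\varepsilon\delta\le r_i\le\delta/\varepsilon$. The ball $B(v_i,\varepsilon r_i)$ therefore has radius at least $\varepsilon^2\delta$ and lies in $B(z,2\delta/\varepsilon^2)$.

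Comparing volumes, we see that $z$ belongs to at most $(2/\varepsilon^4)^n$ of the sets $H_\varepsilon(v_i,r_i)$. Hence

$$\mu(E)\le c^{-1}(2/\varepsilon^4)^n\,\mu\{z\mid 0<d(z,N)\le\rho/\varepsilon\}.$$

The right side tends to zero with $\rho$. □

Our realizing sets are built from finite pieces. Given a field on $F$, call $p\in\Omega$ *$j$-harmless for* $z\in F$ if

$$\min\{d(p-z,\Gamma(z)),\ d(p,F)\}\le2^{-j}\|p-z\|.$$

For $v\in F$, $h=(w,a)\in v^\perp\times\mathbb R_+$ and $r>0$, we shall use the points

$$p(v,h,r)=\Bigl(\frac{v+rw}{\|v+rw\|},\ ra+r^2\Bigr)=v+rh+o(r)$$

of $\Omega$. Put $R=(2^j+1)(\|h\|+1)$. For small $r$ we have $\|p(v,h,r)-v\|\le(\|h\|+1)r$, so the triangle inequality gives

$$p(v,h,r)\text{ is $j$-harmless for every }z\in F\setminus B(v,Rr). \tag{3}$$

**Lemma 2.7.** *Let $A_j\subset\Omega$, $j\ge1$, be finite sets with $d(p,F)\le2^{-j}$ for $p\in A_j$. Let $A=\bigcup_jA_j$ and assume $F\subseteq\operatorname{cl}A$. Then the set $S\ni0$ with $\hat S=A$ consists of $0$ and a sequence tending to $0$, and $F_S=F$.*

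*Moreover, $S$ realizes the field at every $z\in F$ where the field is admissible and*

(a) *for all large $j$, every point of $A_j$ is $j$-harmless for $z$;*

(b) $\Gamma(z)\setminus T(F,z)\subseteq T(A,z)$.

*Proof.* The set of accumulation points of $A$ is $F$, which gives the first assertions. Since $T(F,z)\subseteq T(A,z)$, condition (b) yields $\Gamma(z)\subseteq T(A,z)$.

Conversely, a unit vector $h\in T(A,z)$ is a limit of $(p_k-z)/\|p_k-z\|$ with $p_k\to z$ and $p_k\in A_{j_k}$. Necessarily $j_k\to\infty$. By (a), along a subsequence, either $d(p_k-z,\Gamma(z))$ or $d(p_k,F)$ is $o(\|p_k-z\|)$. In the first case $h\in\Gamma(z)$. In the second, $h\in T(F,z)\subseteq\Gamma(z)$. □

## 3. Conditions for almost every direction

Let $\mu$ be a finite Borel measure on a nonempty closed set $F\subseteq\Sigma$. Remark 2.4 and the next two theorems give our main result: *a field on $F$ is realized $\mu$-almost everywhere by some set if and only if it is $\mu$-measurable and satisfies* (A1), (A2) *and* (R) *$\mu$-almost everywhere.*

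**Theorem 3.1** (Necessary condition). *For every set $S\ni0$ in $X$ and every finite Borel measure $\mu$ on $\Sigma$, the field $(\Phi_S,\Psi_S)$ satisfies* (R) *at $\mu$-almost every point of $F_S$.*

*Proof.* Let $U$ range over the finite unions of open balls of $X\times\mathbb R$ with rational centers and radii. The countably many sets

$$N(U,j)=\{z\in X\mid (z+rU)\cap\hat S=\emptyset\text{ for all }0<r<1/j\}$$

are closed. Almost every $v\in F_S$ belongs to $\operatorname{supp}\mu$ and satisfies the conclusion of Lemma 2.6 for each $N(U,j)$ that contains it. Fix such a $v$.

Let $h\in\Gamma_S(v)$, and let $L\subset X$ be compact with $(h-L)\cap\Gamma_S(v)=\emptyset$. Choose $U$ and $\delta\in(0,1)$ such that

$$h-L+B(0,2\delta)\subseteq U,\qquad \operatorname{cl}U\cap\Gamma_S(v)=\emptyset.$$

Since $\operatorname{cl}U$ is compact, $v$ belongs to $N=N(U,j)$ for some $j$.

Take $r_k\to0^+$ and $h_k\to h$ with $v+r_kh_k\in\hat S$. Let $k$ be so large that $r_k<1/j$ and $\|h_k-h\|\le\delta$. If $z=v+r_k(l+e)$, where $l\in L$, $e\in X$ and $\|e\|\le\delta$, then

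$$v+r_kh_k=z+r_k(h_k-l-e)\in z+r_kU.$$

Thus $z\notin N$. It follows that $v+r_kL\subseteq H_\varepsilon(v,r_k)$ whenever $\varepsilon\le\delta$ and $L\subseteq B(0,1/\varepsilon)$. By the choice of $v$,

$$\mu(v+r_kL)/\mu(B(v,\varepsilon r_k))\to0$$

for all small $\varepsilon$, and hence for all $\varepsilon>0$. □

**Theorem 3.2** (Sufficient condition). *Let $\mu$ be a finite Borel measure on a nonempty closed set $F\subseteq\Sigma$. Let $(\Phi,\Psi)$ be a $\mu$-measurable field on $F$ that is admissible and satisfies* (R) *$\mu$-almost everywhere. Then there is a compact set $S$, consisting of $0$ and a sequence tending to $0$, such that $T(S,0)=\mathbb R_+F$ and*

$$T^2(S,0,v)=\Phi(v)+\mathbb Rv,\qquad T''(S,0,v)=\Psi(v)+\mathbb Rv$$

*for $\mu$-almost every $v$.*

*Proof.* We may assume $\mu(F)\le1$. Let $(O_j)$ list the open balls of $X\times\mathbb R$ with rational centers and radii, each infinitely often.

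Apply Lusin's theorem to the functions $d(h,\Gamma(\cdot))$ with $h$ rational. It gives compact sets $F_j\subseteq\operatorname{supp}\mu$ with $\mu(F\setminus F_j)<2^{-j}$, on which the field is continuous, is admissible and satisfies (R). We construct $A_j$ for fixed $j$ in two steps.

*Step 1: points that create tangent vectors.* Let $E_j$ be the set of $v\in F_j$ for which $O_j$ contains a vector $h\in\Gamma(v)\setminus T(F,v)$. Fix such $v$ and $h$, write $p_r=p(v,h,r)$, and let $R$ be as in (3). By (1), there is $c\in(0,1)$ with $d(p_r,F)\ge cr$ for small $r$. Put $\delta=2^{-j}c/3$ and

$$L=\{u\in X\mid \|u\|\le R,\ d(h-u,\Gamma(v))\ge\delta\}.$$

Let $z=v+ru\in F_j$ with $\|u\|\le R$ and $u\notin L$. For small $r$, independently of $u$, we have $\|p_r-v-rh\|\le\delta r$ and, by continuity, $d(h-u,\Gamma(z))\le2\delta$. Therefore

$$d(p_r-z,\Gamma(z))\le3\delta r=2^{-j}cr\le2^{-j}\|p_r-z\|.$$

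Together with (3), this shows that for all small $r$

$$p_r\text{ is $j$-harmless for every }z\in F_j\setminus(v+rL). \tag{4}$$

For these $r$ we also have

$$d\bigl((p_r-z)/r,\ O_j\bigr)\le2^{1-j}\qquad\text{for all }z\in B(v,2^{-j}r). \tag{5}$$

By (R), there are arbitrarily small $r$ satisfying (4), (5), $(\|h\|+1)r\le2^{-j}$ and

$$\mu(v+rL)\le2^{-j}\mu(B(v,2^{-j}r)). \tag{6}$$

Apply Vitali's theorem to the resulting balls $B(v,2^{-j}r)$, $v\in E_j$. Finitely many disjoint ones cover $E_j$ except for a set of measure less than $2^{-j}$. Put the corresponding points $p_r$ into $A_j$.

Let $D_j$ be the union of $F\setminus F_j$, the uncovered part of $E_j$, and the sets $v+rL$ belonging to the selected balls. By (6) and disjointness, $\mu(D_j)\le3\cdot2^{-j}$.

*Step 2: points that create the contingent cone.* Take a finite $2^{-j}$-net in $F$. For each of its points $v$, choose a unit vector $h\in\Gamma(v)$ if $\mu(\{v\})>0$, which (A2) allows. Otherwise take $h=(0,1)$. Add $p(v,h,r)$ to $A_j$, with $r$ so small that this point is within $2^{-j}$ of $v$.

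For small $r$, the added point is $j$-harmless for all $z\notin B(v,Rr)$ by (3). It is also $j$-harmless for $z=v$ when $v$ is an atom. Since $\mu(B(v,Rr)\setminus\{v\})\to0$ as $r\to0$, we can make all added points $j$-harmless outside a set $D_j'$ with $\mu(D_j')\le2^{-j}$. This step ensures that $F\subseteq\operatorname{cl}A$, where $A=\bigcup_jA_j$.

*Step 3: verification.* By the Borel–Cantelli lemma, almost every $z\in F$ lies in only finitely many sets $D_j\cup D_j'$. At such a $z$ the field is admissible, and condition (a) of Lemma 2.7 holds.

Let $h\in\Gamma(z)\setminus T(F,z)$, and let $O$ be a rational ball containing $h$. For all large $j$ with $O_j=O$, the point $z$ belongs to $E_j$ and is covered by a selected ball. Hence (5) shows that $T(A,z)$ meets $\operatorname{cl}O$. Since $O$ can be arbitrarily small, $h\in T(A,z)$. This is condition (b), and Lemmas 2.7 and 2.2 finish the proof. □

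For familiar measures, condition (R) becomes explicit.

**Corollary 3.3.**

(i) *A field that is admissible on a countable set $E\subseteq F$ is realized at all points of $E$ by one compact set.*

(ii) *Let $M\subseteq\Sigma$ be a $k$-dimensional $C^1$ manifold, and let $\mu$ be finite and absolutely continuous with respect to $\mathcal H^k|_M$. At $\mu$-almost every $v$, condition* (R) *is equivalent to*

$$\Phi(v)+T_vM=\Phi(v),\qquad\Psi(v)+T_vM=\Psi(v). \tag{7}$$

*In particular, for every $S$ and $\mathcal H^{n-1}$-almost every $v\in\Sigma$, each of $T^2(S,0,v)$ and $T''(S,0,v)$ is either empty or $X$.*

(iii) *Suppose that $c^{-1}r^s\le\mu(B(z,r))\le cr^s$ for all $z\in\operatorname{supp}\mu$ and $0<r\le1$. Then, for every $S$ and $\mu$-almost every $v$, each of $T^2(S,0,v)$ and $T''(S,0,v)$ is empty or has Hausdorff dimension at least $s+1$.*

*Proof.* (i) Take a purely atomic measure whose atoms are the points of $E$. Every field is measurable for it. The set $\{0\}$ carries it at each atom, so (R) holds automatically.

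(ii) At Lebesgue points where the density is positive, the measures $r^{-k}\mu(v+r\,\cdot)$ converge weakly to a positive multiple of $\mathcal H^k|_{T_vM}$. At these points, a closed set carries $\mu$ exactly when it contains $T_vM$. This gives (7). For the last assertion, take $M=\Sigma$ and apply Theorem 3.1.

(iii) Let $W\ni0$ carry $\mu$ at $v$, and put $L_k=\{u\mid\|u\|\le k,\ d(u,W)\ge1/k\}$. Choose $r_k\to0^+$ with $r_k^{-s}\mu(v+r_kL_k)\to0$. A subsequence of $r_k^{-s}\mu(v+r_k\,\cdot)$ converges weakly to a nonzero measure $\nu$ concentrated on $W$, with $\nu(B(u,\rho))\le c(2\rho)^s$ for all balls. So $W$ has dimension at least $s$. Now use Theorem 3.1 and Lemma 2.2. □

In (iii), regularity of the measure cannot be replaced by a lower bound on its dimension.

**Example 3.4.** Let $I$ consist of the sums $\sum_i\epsilon_i2^{-i}$, $\epsilon_i\in\{0,1\}$, in which $\epsilon_i=0$ whenever $k^3<i\le k^3+2k$ for some $k\ge1$. Make the other digits independent and fair. Map $I^{n-1}$, with its product measure, into $\Sigma$ by a bi-Lipschitz chart, and call the images $F$ and $\mu$.

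Only $O(m^{2/3})$ of the first $m$ digits are fixed. Hence $\mu(B(v,r))\le c_sr^s$ for every $s<n-1$, and every set of positive measure has dimension $n-1$.

On the other hand, the distance between two points of $I$ is at most $2^{-k^3-2k}$ or at least $2^{-k^3-1}$. Put $r_k=2^{-k^3-k}$. For compact $L\not\ni0$ and $v\in F$, the set $v+r_kL$ misses $F$ for large $k$. So $\{0\}$ carries $\mu$ everywhere on $F$, and (R) imposes nothing.

Take any Borel mapping $\varphi$ with $\varphi(v)\in v^\perp$, and put $\Phi(v)=\{\varphi(v)\}$ and $\Psi(v)=v^\perp$. Theorem 3.2 gives a compact $S$ with $T^2(S,0,v)=\varphi(v)+\mathbb Rv$ for $\mu$-almost every $v$.

## 4. Conditions for every direction

### 4.1. The stratified case

Call a field *stratified* if $F$ is partitioned into finitely many $C^1$ manifolds, the strata, and the restriction of the field to each of them is continuous. No frontier or Whitney condition is required.

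**Theorem 4.1** (Necessary and sufficient condition for the stratified case). *Let $(\Phi,\Psi)$ be a stratified field on $F$, admissible at every point. Some set realizes it at every point of $F$ if and only if, for every stratum $M$ and every $v\in M$,*

(B1) *$\Phi(v)+T_vM=\Phi(v)$ and $\Psi(v)+T_vM=\Psi(v)$;*

(B2) *$\Phi(v)\neq\emptyset$ or $\Psi(v)\ne T_vM$.*

*The realizing set can be taken compact and countable.*

*Proof.* We have $T_vM\subseteq T(F,v)\subseteq\Gamma(v)$. Thus the two conditions say that $\Gamma(v)+T_vM=\Gamma(v)\neq T_vM$.

*Necessity.* Let $S$ realize the field. By Theorem 3.1 and Corollary 3.3(ii), (B1) holds on a dense subset of $M$. By continuity it holds on all of $M$.

For (B2), consider the relatively open sets

$$G_k=\{z\in M\mid \exists p\in\hat S:\ \|p-z\|<1/k,\ d(p,M)>\tfrac12\|p-z\|\}.$$

They are dense in $M$. Indeed, any $z_0\in M$ is a limit of points $p\in\hat S$, and these lie outside $\operatorname{cl}M$. Since $M$ is locally closed, a nearest point of $\operatorname{cl}M$ to $p$ eventually belongs to $M$, and hence to $G_k$. These nearest points tend to $z_0$.

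By Baire's theorem, $\bigcap_kG_k$ is dense in $M$. At each of its points $z$, the cone $\Gamma(z)=T(\hat S,z)$ contains a vector outside $T_zM$. By (B1), it contains a unit vector orthogonal to $T_zM$. This last property passes to all of $M$ by continuity.

*Sufficiency.* Write each stratum $M$ as an increasing union of compact sets $M_j$. The set

$$Q_j(M)=\{(v,h)\mid v\in M_j,\ h\in\Gamma(v),\ \|h\|=1,\ d(h,T_vM)\ge1/j\}$$

is compact. Fix $(v,h)$ in it, write $p_r=p(v,h,r)$, and let $R$ be as in (3).

For $z\in M\cap B(v,Rr)$, let $\tau$ be the projection of $(z-v)/r$ onto $T_vM$. As $r\to0$, uniformly in $z$,

$$(p_r-z)/r=h-\tau+o(1).$$

Here $h-\tau\in\Gamma(v)$ by (B1), and $\|h-\tau\|\ge1/j$. By continuity, $p_r$ is $j$-harmless for all these $z$ when $r$ is small. Fix such an $r$, small enough that (3) holds and

$$Rr\le2^{-j},\qquad B(v,Rr)\cap\operatorname{cl}M\subseteq M,\qquad \|p_r-v-rh\|<2^{-j}r.$$

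Then $p_r$ is $j$-harmless for every $z\in F$ with $z\in\operatorname{cl}M$ or $d(z,M)>2^{-j}$.

The pairs $(v',h')$ with $\|p_r-v'-rh'\|<2^{-j}r$ form a neighborhood of $(v,h)$. Cover $Q_j(M)$ by finitely many such neighborhoods. Let $A_j$ consist of the corresponding points $p_r$, for all strata, and put $A=\bigcup_jA_j$. As there are finitely many strata, condition (a) of Lemma 2.7 holds at every $z\in F$.

Let $z\in M$, and let $h\in\Gamma(z)\setminus T_zM$ be a unit vector. Then $(z,h)\in Q_j(M)$ for all large $j$, so $h\in T(A,z)$. This proves condition (b). By (B2) such an $h$ exists, so $z\in\operatorname{cl}A$. Lemma 2.7 now applies. □

**Remark 4.2.** A closed-valued semialgebraic multifunction on a semialgebraic set is continuous outside a subset of smaller dimension [3]. By cell decomposition and induction on the dimension, every admissible semialgebraic field is stratified. So Theorem 4.1 and Remark 2.4 decide the realizability of all semialgebraic fields. We do not claim that the realizing set can be chosen semialgebraic.

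**Example 4.3.** Let $n=3$, let $F$ be the equator $\{v\in\Sigma\mid v_3=0\}$, and let $\Psi(v)=T_vF$. Each of the following choices is admissible.

(a) If $\Phi(v)=\{0\}$, the field can be realized on any countable subset of $F$, but on no subset of positive length.

(b) If $\Phi(v)=\emptyset$, it can be realized almost everywhere for any given finite measure on $F$, because $T_vF$ carries every such measure. It cannot be realized everywhere, since (B2) fails.

(c) If $\Phi(v)=T_vF+\varphi(v)e_3$ with $\varphi:F\to\mathbb R$ continuous, it can be realized everywhere.

### 4.2. The domain of the second-order contingent set

Let $D(S)=\{v\in\Sigma\mid T^2(S,0,v)\ne\emptyset\}$. By Lemma 2.2, $v\in D(S)$ exactly when there are $(\theta_i,a_i)\in\hat S$ with

$$a_i\to0,\qquad\|\theta_i-v\|=O(a_i). \tag{8}$$

Under the map $(\theta,a)\mapsto(1-a)\theta$, this is nontangential approach in the unit ball. So the sets $D(S)$ are the conical limit sets of [2].

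A set $N\subseteq\Sigma$ is *porous at* $v\in\Sigma$ if

$$\limsup_{\Sigma\ni\theta\to v}d(\theta,N)/\|\theta-v\|>0.$$

This holds automatically when $v\notin\operatorname{cl}N$.

**Theorem 4.4** (Necessary and sufficient condition for $F_\sigma$ domains). *For an $F_\sigma$ set $E\subseteq\Sigma$, the following are equivalent.*

(i) *$E=D(S)$ for some closed $S\ni0$.*

(ii) *$\Sigma\setminus E$ is covered by countably many closed sets, each porous at every point of $E$.*

(iii) *There is no nonempty closed $N\subseteq\Sigma$ in which both $N\setminus E$ and $\{v\in N\cap E\mid N\text{ is not porous at }v\}$ are dense.*

*Proof.* (i)⇒(ii). Take

$$N_j=\{z\in\Sigma\mid \|\theta-z\|\ge a\text{ for all }(\theta,a)\in\hat S\text{ with }a<1/j\}.$$

A point outside all the $N_j$ belongs to $E$. If $v\in E\cap N_j$, the points in (8) eventually satisfy $d(\theta_i,N_j)\ge a_i$, so $N_j$ is porous at $v$.

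(ii)⇒(i). If $E=\Sigma$, take $S=X$. Otherwise let $(N_j)$ be the cover, with $N_1\neq\emptyset$, and put $N^j=N_1\cup\dots\cup N_j$. Write $E\cap N^j=\bigcup_{k\ge1}E_{jk}$ with $E_{jk}$ compact, and define

$$A_{j0}=\{(\theta,a)\in\Omega\mid a=d(\theta,N^j)^2/j\},$$

$$A_{jk}=\{(\theta,a)\in\Omega\mid d(\theta,E_{jk})\le\sqrt a,\ d(\theta,N^j)\ge(j+k)a\},\qquad k\ge1.$$

Let $\hat S$ be the union of these sets. Taking the closure of $S$ does not change $D(S)$, so it suffices to prove $D(S)=E$.

Let $v\in E$. If $v$ lies in no $N^j$, the points $(v,d(v,N^j)^2/j)$ satisfy (8). Otherwise take the least $j$ with $v\in N^j$, and take $k$ with $v\in E_{jk}$. Near $v$, the set $N^j$ coincides with $N_j$. Hence there are $c>0$ and $\theta_i\to v$ with $d(\theta_i,N^j)\ge c\|\theta_i-v\|>0$. With $a_i=d(\theta_i,N^j)/(j+k)$, the points $(\theta_i,a_i)$ satisfy (8) and eventually belong to $A_{jk}$.

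Now let $v\notin E$, and let $j_0$ be the least index with $v\in N^{j_0}$. Suppose that $(\theta_i,a_i)\in A_{j_ik_i}$, $a_i\to0$ and $\|\theta_i-v\|\le ba_i$. If $j_i<j_0$, then $d(\theta_i,N^{j_0-1})\le\sqrt{j_0a_i}$, which is impossible for large $i$. So eventually $j_i\ge j_0$ and

$$d(\theta_i,N^{j_i})\le ba_i.$$

If $k_i=0$, this gives $a_i\le b^2a_i^2$, again impossible for large $i$. Hence eventually $k_i\ge1$ and $j_i+k_i\le b$. Some pair $(j,k)$ then occurs infinitely often, which forces $v\in E_{jk}\subseteq E$, a contradiction.

(ii)⇒(iii). If such an $N$ exists, $N\setminus E$ is a dense $G_\delta$ subset of it. By Baire's theorem, a member of the cover contains a nonempty relatively open part of $N$. This member fails to be porous at some point of $E$, a contradiction.

(iii)⇒(ii). Let $V$ be the union of the open sets $V'\subseteq\Sigma$ for which $V'\setminus E$ has a cover as in (ii). By the Lindelöf property, $V\setminus E$ has one too. Suppose that $G=\Sigma\setminus(E\cup V)$ is nonempty, and put $N=\operatorname{cl}G$. Then $N\setminus E$ is dense in $N$.

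By (iii), there is an open $V'$ meeting $N$ such that $N$ is porous at all points of $E\cap\operatorname{cl}V'$. Adding $N\cap\operatorname{cl}V'$ to the cover of $V\setminus E$ gives a cover of $V'\setminus E$ of the required kind. Thus $V'\subseteq V$, although $V'$ meets $G$. □

For countable $E$, condition (iii) says that every nonempty subset of $E$ is porous at one of its own points. This is the Erdős–Piranian criterion [5, 2] without its transfinite formulation. Our proof that (ii) is necessary applies to every $E$. We make no sufficiency claim beyond $F_\sigma$ sets.

### 4.3. A consequence for problem (P)

**Remark 4.5.** In [8, Theorem 4.9], hypothesis (i) requires certain linear functionals $\ell=y^*\circ P+z^*\circ Q$ to vanish on $T(S,0)$. Hypothesis (ii)(b), with zero bilinear term, requires $\ell>0$ on $\Psi_S(v)\setminus\{0\}$ for each critical unit direction $v$. By (A1),

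$$T(F_S,v)\subseteq\Psi_S(v)\cap\operatorname{span}F_S.$$

So the two hypotheses can hold together only if every critical direction is isolated in $F_S$.

Some restriction of this kind is unavoidable for conditions that see the constraints only through the tangent sets. Recall that $0$ is a local weakly efficient point of $f$ on $S$ if $f(x)-f(0)\notin-\operatorname{int}C$ for all $x\in S$ near $0$.

**Proposition 4.6.** *Let $S\ni0$ be closed, let $f$ be Fréchet differentiable at $0$, and let $f'(0)e\in-\operatorname{int}C$ for some $e\in X$. Suppose that $\{v\in F_S\mid f'(0)v\in-C\}$ is infinite. Then there is a closed $S'\supseteq S$ with the same contingent cone at $0$, and the same $T^2$ and $T''$ in every direction, on which $0$ is not a local weakly efficient point of $f$.*

*Proof.* Choose $v_k\to v$ in the given infinite set, with $\rho_k=\|v_k-v\|>0$. For large $k$, let $\theta_k$ be the unit vector along $v_k+\rho_k^2e$. Then $f'(0)\theta_k\in-\operatorname{int}C$, so there is $t_k\in(0,\rho_k^2)$ with

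$$f(t_k\theta_k)-f(0)\in-\operatorname{int}C.$$

Let $S'$ be $S$ together with the points $x_k=t_k\theta_k$. Since $\hat x_k=v_k+O(\rho_k^2)$, the points $\hat x_k$ accumulate only at $v$. Their limiting directions there lie in $T(F_S,v)\subseteq\Gamma_S(v)$. Hence $F_{S'}=F_S$ and $\Gamma_{S'}=\Gamma_S$, and Lemma 2.2 completes the proof. □
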